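# Persuading a Receiver Who Knows She May Be Simulated

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian persuasion with a simulation oracle when the receiver understands that she may be the simulation. She answers queries and acts in the real interaction by a single rule, which she chooses strategically. Simulation then becomes a way to enforce behavior: the sender's limiting value is that of a screening contract that binds the receiver's action. With $n$ actions and $T$ types, a polynomial-time mechanism obtains a $1-\epsilon$ fraction of this value from $\lceil\log_nT\rceil+O(n\log(n/\epsilon))$ queries. The second term is optimal up to a factor $O(\log n)$. Unless some type is indifferent among all actions when uninformed, polynomially many queries implement every contract exactly. If the type is known, $K$ queries obtain a $K/(K+1)$ fraction of the value, and this ratio is tight. In two standard binary-action models, by contrast, simulation becomes worthless.

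## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a policy for disclosing information, and a receiver acts on what she learns. The best policy depends on the receiver's beliefs and preferences, which the sender may not know. Harris, Immorlica, Lucier and Slivkins (2023) give the sender a *simulation oracle*. Before choosing his policy, he may ask how the receiver would respond to a given message from a given policy.

Their oracle returns a myopic best response. A faithful copy of a rational receiver, however, would understand that her answers determine what the real receiver is told. She might feign skepticism to obtain more information. She also could not be sure that she was the copy. Both issues arise when the receiver is a software agent that the sender can run. We ask what simulation is worth against such a receiver.

The sender need not lose. Consider a platform that knows which product suits a shopper and earns a commission only if she buys there. She prefers to take the advice and buy directly. Persuasion earns the platform nothing, and a myopic oracle only confirms this. But the platform can first show its advice to a copy of the shopper, and advise the real shopper only if the copy pays the commission. A shopper who cannot tell which of the two she is now has a reason to pay.

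**Our model and results.** We keep the queries and their timing from Harris et al., and allow any finite action set. The sender commits to a querying mechanism, and the oracle runs the receiver's actual, possibly randomized, strategy. Let $V_K$ be the sender's optimal value with $K$ queries. Let $\mathrm{CON}$ be his value if he could offer a menu of binding state-contingent action plans, which the receiver may decline. A linear program computes $\mathrm{CON}$.

1. *Simulation implements contracts.* We always have $V_K\le\mathrm{CON}$, and $V_K\ge(1-\epsilon)\mathrm{CON}$ for $K=\lceil\log_nT\rceil+O(n\log(n/\epsilon))$. If no type is indifferent among all actions when uninformed, then $V_K=\mathrm{CON}$ for some $K$ polynomial in the input size (Theorem 3.4 and Corollary 3.5).
2. *The query bound is nearly tight.* Some instances with $T=n+1$ require $\Omega(n\log(n/\epsilon)/\log n)$ queries (Theorem 3.6).
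3. *Queries help even when there is nothing to learn.* For a known type, $V_K\ge\frac K{K+1}\mathrm{CON}$, and the constant is optimal for every $K$ (Theorem 4.1).
4. *Awareness can also remove all value from simulation.* In a class containing the running example of Harris et al., $V_K=V_0$ for all $K$. A myopic oracle can gain a factor $2^K/3$ in this class (Section 4.2).

The main obstacle to the first result is rare disobedience. A receiver who disobeys with probability $1/K$ passes $K$ tests with constant probability. Deterring her by withholding information can therefore require a rent of order $1/K$. Harsher punishments are hard to aim, because what hurts one type may reward another, and she can disobey during the punishment too.

Our mechanism instead *cancels* disobedience. It records each simulated deviation as a debt, repays the debt with other messaging policies, and records deviations from those policies in turn. Up to an exponentially small error, a small amount of disobedience then has the same effect as occasionally ignoring the message. We use hypercontractivity to show that debts clear quickly, even though almost none of the repayment policies are ever tested.

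### 1.1 Additional Related Work

**Testing agents with imperfect recall.** The closest work is by Chen, Ghersengorin and Petersen (2024). Their principal tests an agent who cannot distinguish tests from deployment. They show that testing both screens and disciplines the agent, arbitrarily well as the number of tests grows. The idea that simulation disciplines is theirs. Kovařík et al. (2025, Section 3.1.3) present the basic calculation: an agent with no rent from compliance defects with probability $1/(K+1)$ against $K$ pass/fail tests. Section 4.1 builds on that calculation. Our main result goes beyond pass/fail testing. It characterizes the implementable outcomes with private types, obtains exact compliance, and has an exponentially small loss.

**Simulation and learning in games.** Kovařík, Oesterheld and Conitzer (2023) and Kovařík et al. (2024) study a player who pays to see the opponent's pure or mixed strategy and then best responds. Our sender commits and sees only samples. Bacchiocchi et al. (2024) learn to persuade myopic receivers. Li and Lin (2026) treat a strategic receiver in a repeated game, relying on her impatience to limit manipulation. Our receiver has one payoff-relevant decision, and simulated answers cost her nothing directly.

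**Screening and ex ante persuasion.** For one type, $\mathrm{CON}$ is the value of persuasion under an ex ante participation constraint (Celli, Coniglio and Gatti, 2020; Xu, 2020). That literature assumes the receiver can bind herself to obey. Kolotilin et al. (2017) and Guo and Shmaya (2019) give conditions under which screening does not help a persuader. Section 4.2 applies the idea of the former paper.

**Techniques.** Steering an accumulated vector error toward zero goes back to Blackwell (1956). Obtaining exact incentives from samples is also the aim of Dughmi et al. (2017), who use Bernoulli factories.

## 2 Setting and Background

There are finite sets of states $\Omega$, types $\mathcal T$ and actions $\mathcal A$, with $|\mathcal T|=T$ and $|\mathcal A|=n\ge2$. The pair $(\omega,s)$ is drawn from a commonly known prior $F$, whose marginal $\mathcal P$ on types has full support. Only the receiver knows $s$. Her utility is $u_R(\omega,s,a)\in\mathbb R$, and the sender's is $u_S(\omega,s,a)\in[0,1]$.

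A *messaging policy* $\sigma$ maps each state to a distribution over a finite set of messages. Messages are arbitrary strings, so policies can be distinguished by labels. A *query* is a pair $(\sigma,m)$ with $m$ in the message set of $\sigma$. An *action rule* $b$ assigns to each query a distribution $b(\cdot\mid\sigma,m)$ over actions.

**Definition 2.1 (Faithful Oracle).** If the receiver uses action rule $b$, the faithful oracle answers each query $(\sigma,m)$ with a fresh, independent draw from $b(\cdot\mid\sigma,m)$.

A *$K$-query mechanism* is a finite randomized decision tree with at most $K$ queries on each path and a messaging policy at each leaf. Play proceeds as follows.

> **Persuasion with a Faithful Oracle**
> 1. The sender publicly commits to a mechanism.
> 2. The receiver learns $s$ and privately chooses an action rule $b$.
> 3. The mechanism queries the oracle and selects a policy $\sigma$.
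> 4. The sender observes $\omega$ and draws $m\sim\sigma(\omega)$.
> 5. The receiver sees only $(\sigma,m)$ and takes an action drawn from $b(\cdot\mid\sigma,m)$.

Only the last action affects payoffs. The receiver chooses $b$ to maximize her expected utility, breaking ties in the sender's favor. An optimum exists because her payoff is a polynomial in finitely many probabilities. We write $V_K$ for the supremum of the sender's expected utility over $K$-query mechanisms.

**Notation.** An *outcome* is a row-stochastic $\Omega\times\mathcal A$ matrix with entries $x(a\mid\omega)$. It is *blind* if its rows are equal. Type $s$ values it at
$$U_s(x)=\sum_{\omega,a}F(\omega\mid s)\,x(a\mid\omega)\,u_R(\omega,s,a),$$
and $S_s(x)$ is the same expression with $u_S$. Let $U_s(a)$ be the value of always playing $a$, and set
$$U_s^0=\max_aU_s(a),\qquad \bar U_s=\frac1n\sum_aU_s(a),\qquad \Gamma_s=\mathbb E\Big[\max_au_R-\min_au_R\Bigm|s\Big].$$
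The values of any two outcomes to type $s$ differ by at most $\Gamma_s$. For a matrix $E$, let $\|E\|$ be the largest $\ell_1$ norm of a row. If $E$ is $n\times n$ with zero row sums and $x$ is an outcome, then
$$|U_s(xE)|\le\|E\|\,\Gamma_s.\tag{1}$$

**Discussion.** The receiver faces a decision problem with imperfect recall, and we use its planning-optimal solution. Under such a rule, no individual copy wants to deviate, given consistent beliefs about which copy she is (Piccione and Rubinstein, 1997). Letting the copies share randomness changes nothing, since a mixture of rules cannot beat the best rule.

### 2.1 Preliminaries

**Definition 2.2 (Contract).** A contract is a family of outcomes $(x_s)_{s\in\mathcal T}$ such that
$$U_s(x_s)\ge U_s(x_r)\quad\text{and}\quad U_s(x_s)\ge U_s^0\qquad\text{for all }r,s.$$
Its value is $\sum_s\mathcal P(s)S_s(x_s)$, and $\mathrm{CON}$ is the largest value of a contract. It has *margin* $\gamma$ if $U_s(x_s)\ge\bar U_s+\gamma\Gamma_s$ for all $s$.

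A contract need not make individual recommendations worth obeying. The margin compares it with acting uniformly at random, so a contract can have positive margin while leaving the receiver no rent over $U_s^0$.

A mechanism *implements* a contract if every type $s$ has an optimal rule that produces the outcome $x_s$.

**Lemma 2.3.** *In any mechanism, the outcomes produced by the types' optimal rules form a contract. Hence $V_K\le\mathrm{CON}$.*

*Proof.* The outcome depends on the type only through her rule. Type $s$ can copy the rule of type $r$, or always play a fixed action. ∎

Let $x_s^*$ be an outcome that plays a best action for type $s$ in every state.

**Lemma 2.4.** *Let $(x_s)$ be an optimal contract and $\epsilon\in(0,1]$. Then $((1-\epsilon)x_s+\epsilon x_s^*)_s$ is a contract with margin $\epsilon/n$ and value at least $(1-\epsilon)\mathrm{CON}$.*

*Proof.* The family $(x_s^*)$ is a contract, contracts form a convex set, and $u_S\ge0$. The maximum of $n$ numbers exceeds their mean by at least $1/n$ of their range, so $U_s(x_s^*)\ge\bar U_s+\Gamma_s/n$. Finally, $U_s(x_s)\ge\bar U_s$. ∎

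## 3 Implementing Contracts

We prove a converse to Lemma 2.3 in two steps. First we construct a subroutine, the *ledger*, which neutralizes any rule that is obedient enough on average. It makes no use of utilities. Then we add an audit that makes all remaining deviations unprofitable. We end the section with a nearly matching lower bound. Our absolute constants are large, and we have not optimized them.

### 3.1 Cancelling Disobedience

Fix a target outcome $x$ and a reference action $o\in\mathcal A$. The ledger uses the following distinctly labeled policies. Each begins by drawing $a\sim x(\cdot\mid\omega)$.

- The *main policy* sends $a$ and requests action $a$.
- For $z\in\{\pm1\}^{\mathcal A}$ and $c\in\mathcal A$, the *corrective policy* $\sigma_{z,c}$ sends only the sign $z_a$. It requests $c$ after $+1$ and $o$ after $-1$.

An answer is *wrong* if it differs from the requested action. Given a rule $b$, let $d_a$ be the probability of a wrong answer to message $a$ of the main policy. Let $d(z,c)$ be the probability of at least one wrong answer when both messages of $\sigma_{z,c}$ are queried. The *noise* of $b$ is
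$$\delta=\sum_ad_a+\sum_c\mathbb E_z\,d(z,c),$$
where $z$ is uniform. A rule with small noise may still disobey some corrective policies completely.

A *token* is a pair $(y,c)\in[-1,1]^{\mathcal A}\times\mathcal A$. It represents the debt
$$Z(y,c)=\tfrac12\,y\,(e_c-e_o)^{\top},$$
where $e_c$ is a standard basis vector. This $n\times n$ matrix is linear in $y$, has zero row sums, and has norm at most 1.

> **Algorithm 1: The ledger for $x$, with $k$ rounds**
>
> Start with an empty queue of tokens. Each round takes one of two forms.
>
> **Queue empty.** Select the main policy and query each message $a$, obtaining an answer $f(a)$. For each $a$ with $f(a)\ne a$, add two copies each of $(e_a,a)$ and $(-e_a,f(a))$.
>
> **Queue nonempty.** Remove the first token $(y,c)$. Draw $z\in\{\pm1\}^{\mathcal A}$ with independent coordinates and mean $y$. Select $\sigma_{z,c}$ and query both messages, obtaining $c_+$ and $c_-$. If either answer is wrong, add twelve copies each of
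> $$(z/12,\,c),\qquad(-z/12,\,c_+),\qquad(z/12,\,c_-).$$
>
> **Output** the policy selected in round $k+1$, without querying it.

The ledger makes at most $nk$ queries. Against an obedient receiver it always outputs the main policy.

**Accounting.** For the analysis, let the rounds continue forever. Let $D_t$ be the sum of $Z(y,c)$ over the queue after $t$ rounds, and put $\Delta_t=\mathbb E[D_t-D_{t-1}]$.

**Lemma 3.1.** *For every rule $b$, the outcome of Algorithm 1 is*
$$\lambda x+(1-\lambda)x^{\mathrm{blind}}-x\Delta_{k+1}$$
*for some $\lambda\in[0,1]$ and some blind outcome $x^{\mathrm{blind}}$.*

*Proof.* Let $G_t$ be the $n\times n$ zero-one matrix whose row $a$ marks the round-$t$ answer to the message that the selected policy sends after drawing $a$. The real receiver uses the same rule as the oracle, and given $b$ the ledger is independent of the state. So the outcome is $x\,\mathbb E[G_{k+1}]$.

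In a main round, the new tokens sum to $\sum_ae_a(e_a-e_{f(a)})^\top=I-G_t$. Thus
$$G_t+D_t-D_{t-1}=I.$$
In a corrective round,
$$G_t=\tfrac12\mathbf 1(e_{c_+}+e_{c_-})^\top+Z(z,c_+)-Z(z,c_-).$$
The new tokens sum to $Z(z,c)-Z(z,c_+)+Z(z,c_-)$. This also holds when both answers are right, because the expression is then zero. Thus
$$G_t+D_t-D_{t-1}=\tfrac12\mathbf 1(e_{c_+}+e_{c_-})^\top+Z(z-y,c).$$
The first term is a stochastic matrix with equal rows, and the second has mean zero given the earlier rounds. Take expectations at $t=k+1$, letting $\lambda$ be the probability of a main round. ∎

It remains to show that the expected debt quickly stops changing.

**Bounding the Time to Clear a Debt.** Let $N\ge1$ be the first round after which the queue is empty. The danger is that tokens become trapped among the few policies that the receiver disobeys. Drawing each new sign vector with correlation only $\pm1/12$ to its parent prevents this.

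For $h:\{\pm1\}^{\mathcal A}\to\mathbb R$, let $(\mathcal N_\rho h)(z)=\mathbb E\,h(z')$, where $z'$ has independent coordinates and mean $\rho z$. We use the hypercontractive inequality (Bonami, 1970; O'Donnell, 2014, Chapter 9). Under the uniform measure,
$$\|\mathcal N_\rho h\|_q\le\|h\|_2\qquad\text{for }q\ge2\text{ and }0\le\rho\le(q-1)^{-1/2}.\tag{2}$$
Set $\kappa=1.01$ and $\delta_0=10^{-10}$.

**Lemma 3.2.** *If $\delta\le\delta_0$, then $\Pr[N>j]\le101\,\delta\,\kappa^{-j}$ for all $j\ge1$.*

*Proof.* Call the tokens added while processing a token its *children*. Each token uses fresh randomness, so this defines a branching process. The number $N-1$ counts the tokens created in round 1 together with all their descendants.

Put $d(z)=\max_c\max\{d(z,c),d(-z,c)\}$. This function is even, takes values in $[0,1]$, and has mean at most $2\delta$. Define even functions
$$h_0=1,\qquad h_{\ell+1}=\kappa\left(1+d\cdot(\mathcal N_{1/12}h_\ell)^{36}\right).$$

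Suppose a token has drawn $z$. Let $Y_\ell$ count the first $\ell$ generations of its family, the token itself being the first. We claim that $\mathbb E[\kappa^{Y_\ell}\mid z]\le h_\ell(z)$.

The claim is trivial for $\ell=0$. For the inductive step, the token has children with probability at most $d(z)$. Given $z$ and the answers, the families of its 36 children are independent, and each child draws a vector with mean $\pm z/12$. Since $h_\ell$ is even, each family contributes a factor at most $(\mathcal N_{1/12}h_\ell)(z)$. This proves the claim.

Next we show that $\|h_\ell\|_2\le\kappa^2$ for all $\ell$. This holds for $\ell=0$. If it holds for $\ell$, then Hölder's inequality and (2) with $q=144$ give
$$\|h_{\ell+1}\|_2\le\kappa\left(1+\|d\|_4\,\|\mathcal N_{1/12}h_\ell\|_{144}^{36}\right)\le\kappa\left(1+(2\delta_0)^{1/4}\kappa^{72}\right)\le\kappa^2.$$
The last step uses $(2\delta_0)^{1/4}<0.004$ and $\kappa^{72}<2.1$.

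A token created in round 1 draws $z$ uniformly, conditioned on one coordinate. This conditioning does not change the mean of an even function. By monotone convergence, the size $Y$ of the token's whole family satisfies $\mathbb E\,\kappa^Y\le\kappa^2$.

The answers in round 1 are independent, and each wrong answer creates four tokens. Therefore
$$\mathbb E\,\kappa^{N-1}\le\prod_a\left(1+d_a(\kappa^8-1)\right)\le e^{\delta/10}\le1+\delta.$$
Markov's inequality for $\kappa^{N-1}-1$ gives $\Pr[N>j]\le\delta/(\kappa^j-1)\le101\,\delta\,\kappa^{-j}$. ∎

**Bounding the Residual Error.** The next bound is both exponentially small in $k$ and proportional to $\delta$. The second property is what will give exact obedience.

**Lemma 3.3.** *If $\delta\le\delta_0$, then $\|\Delta_{k+1}\|\le10^5\,\delta\,e^{-k/202}$.*

*Proof.* Let $B_t=\mathbb E[D_t\mathbf 1\{N>t\}]$. Each round removes at most one token, so on $\{N>t\}$ the queue holds at most $N-t$ tokens after round $t$. By Lemma 3.2,
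$$\|B_t\|\le\sum_{j\ge t}\Pr[N>j]\le101^2\,\delta\,\kappa^{-t}.$$
The process restarts whenever the queue empties, so
$$\mathbb E D_t=B_t+\sum_{j=1}^t\Pr[N=j]\;\mathbb E D_{t-j}.$$
Since $D_0=0$, summation by parts turns this into
$$\Delta_t=B_t-\sum_{j=1}^{t-1}\Pr[N>j]\,\Delta_{t-j}.$$
Moreover,
$$\sum_{j\ge1}\Pr[N>j]\,\kappa^{j/2}\le\frac{101\,\delta}{\sqrt\kappa-1}\le\frac12.$$
Induction on $t$ now gives $\|\Delta_t\|\le2\cdot101^2\,\delta\,\kappa^{-t/2}$. The lemma follows because $\frac12\ln\kappa>1/202$. ∎

### 3.2 The Mechanism

The *fallback policy* ignores the state, sends a uniformly random action, and requests that action. A *report query* uses a one-message policy labeled with a digit position, and its answer is read as a base-$n$ digit.

> **Algorithm 2: Implementing a contract $(x_s)$ with margin $\gamma$**
>
> Set $k=\lceil\delta_0^{-1}\ln(2/\gamma)\rceil$.
> 1. Read a type $r$ using $\lceil\log_nT\rceil$ report queries. Unused digit strings denote a fixed type. The main and corrective policies below are those for $x_r$, labeled with $r$.
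> 2. Query each message of the fallback policy once.
> 3. Repeat $k$ times: query each message of the main policy, and for each $c\in\mathcal A$ draw a fresh uniform $z$ and query both messages of $\sigma_{z,c}$.
> 4. If any answer in steps 2–3 was wrong, output the fallback policy. Otherwise run Algorithm 1 for $x_r$ with $k$ rounds.

**Putting It Together.** A noisy rule may gain slightly from the ledger, but it also risks the fallback. Disobeying the fallback makes that risk cheaper, but reduces her chance of reaching the ledger at least in proportion.

**Theorem 3.4.** *Algorithm 2 implements any contract with margin $\gamma\in(0,1]$, using at most*
$$\lceil\log_nT\rceil+n(4k+1)=\lceil\log_nT\rceil+O\big(n\log(2/\gamma)\big)$$
*queries.*

*Proof.* Steps 2, 3 and 4 use at most $n$, $3nk$ and $nk$ queries.

Fix a type $s$ and write $U^*=U_s(x_s)$. Reporting truthfully and obeying every request produces $x_s$. It therefore suffices to show that every rule $b$ earns at most $U^*$ conditional on each report $r$.

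Let $\delta$ be the noise of $b$ on the policies labeled $r$. Let $\theta$ and $p$ be the probabilities of passing steps 2 and 3. The steps use independent draws, and
$$p=\Big(\prod_a(1-d_a)\prod_c\big(1-\mathbb E_z\,d(z,c)\big)\Big)^k\le e^{-k\delta}.$$

*The fallback.* Each fallback message is obeyed with probability at least $\theta$, and the messages carry no information. Her payoff from the fallback is thus at most
$$\theta\bar U_s+(1-\theta)U_s^0\le U^*-\theta\gamma\Gamma_s.$$

*The ledger.* By the definition of a contract, she values $x_r$ and all blind outcomes at no more than $U^*$. Set $\eta=10^5\delta e^{-k/202}$ if $\delta\le\delta_0$, and $\eta=1$ otherwise. Her payoff from the ledger is at most $U^*+\eta\Gamma_s$. In the first case this follows from (1) and Lemmas 3.1 and 3.3. In the second case it holds for every outcome.

*Comparing the two.* We have $\eta\le\gamma(e^{k\delta}-1)$. Indeed, if $\delta\le\delta_0$, the choice of $k$ gives $\eta\le\gamma\delta$. If $\delta>\delta_0$, it gives $e^{k\delta}-1\ge2/\gamma-1\ge1/\gamma$. Multiplying by $p\le e^{-k\delta}$ yields $p\eta\le\gamma(1-p)$.

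Her expected payoff minus $U^*$ is therefore at most
$$\theta p\,\eta\Gamma_s-(1-\theta p)\,\theta\gamma\Gamma_s\;\le\;\theta\Gamma_s\big(p\eta-(1-p)\gamma\big)\;\le\;0.\qquad∎$$

**Corollary 3.5.**

*(a) For every instance and every $\epsilon\in(0,1)$, we have $V_K\ge(1-\epsilon)\mathrm{CON}$ with $K=\lceil\log_nT\rceil+O(n\log(n/\epsilon))$.*

*(b) Suppose $U_s^0>\bar U_s$ for every $s$, so that no type is indifferent among all actions when uninformed. Then, for a finite $K$, the families of outcomes implementable with $K$ queries are exactly the contracts, and $V_K=\mathrm{CON}$. For rational inputs, $K$ is polynomial in the input size.*

*For rational inputs, mechanisms attaining these values can be constructed and run in time polynomial in the input size and, in (a), in $\log(1/\epsilon)$.*

*Proof.* Compute an optimal contract by linear programming. For (a), apply Theorem 3.4 to the contract of Lemma 2.4. For (b), every contract has margin $\gamma=\min_s(U_s^0-\bar U_s)/\Gamma_s>0$, a number of polynomial bit length. Apply Theorem 3.4 and Lemma 2.3. The queue never holds more than $O(nk)$ tokens, and each corrective policy is generated only when needed. ∎

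### 3.3 A Nearly Matching Lower Bound

Our lower bounds compare two rules $b$ and $b'$ in the same mechanism. For a leaf reachable under $b$, switching to $b'$ multiplies its probability by
$$\prod\frac{b'(a\mid\sigma,m)}{b(a\mid\sigma,m)},\tag{3}$$
where the product runs over the queries and answers on its path. If $b'$ earns a nonnegative payoff at every leaf, we may discard any leaves when bounding its payoff from below.

**Theorem 3.6.** *For every $n\ge4$ there is an instance with $n$ actions, $n$ states and $n+1$ types in which $\mathrm{CON}=1$ and, for all $K$,*
$$1-V_K\ge\max\left\{\frac14-\frac K{2n},\ \frac3{16}\,n^{-1-6K/n}\right\}.$$
*In particular, if $\epsilon\le1/8$ and $V_K\ge1-\epsilon$, then $K\ge\frac n{22}\log_n(n/\epsilon)$.*

*Proof.* Let $\Omega=\mathcal A=\mathbb Z_n$ and $u_S=\mathbf 1\{a=\omega\}$. The types are as follows.

- Type $*$ has probability $1/2$, a uniform belief, and utility identically zero.
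- Each type $i\in\mathbb Z_n$ has probability $1/(2n)$ and a belief uniform on $\{i-1,i+1\}$. Action $i$ pays her $1$ in state $i+1$ and $-1$ in state $i-1$. All her other payoffs are zero.

Playing $a=\omega$ gives every type zero, as does every blind outcome. So $\mathrm{CON}=1$.

Fix a mechanism and optimal rules. Let $b$ be the rule of type $*$, and let $x$ be its outcome. Let $\epsilon_0$ be her probability of $a\ne\omega$, and let $\epsilon_1$ be the average of that probability over the other types. The sender loses $(\epsilon_0+\epsilon_1)/2$.

Type $i$ earns a nonzero payoff only when $a\ne\omega$. By optimality, whatever rules we propose for the types $i\in\mathbb Z_n$, their payoffs sum to at most $n\epsilon_1$.

Define $\tau_i(\sigma,m)=\frac12\big(\sigma(m\mid i+1)-\sigma(m\mid i-1)\big)$, which sums to zero over $m$. At a leaf with policy $\sigma$, a rule $b'$ earns type $i$ the payoff $\sum_m\tau_i(\sigma,m)\,b'(i\mid\sigma,m)$. Writing $\tau_i^+$ for the positive part, put
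$$g_i(\sigma)=\sum_m\tau_i^+(\sigma,m)\,b(i+1\mid\sigma,m)\in[0,\tfrac12].$$
Averaging over the leaves reached under $b$,
$$\mathbb E\sum_ig_i(\sigma)\ge\frac12\sum_i\big(x(i+1\mid i+1)-x(i+1\mid i-1)\big)\ge n\left(\tfrac12-\epsilon_0\right).\tag{4}$$
We give type $i$ two deviations. On each query, both begin by drawing $a$ from $b$.

*First deviation.* If $a\notin\{i,i+1\}$, play $a$. Otherwise play $i$ when $\tau_i>0$, and $i+1$ when $\tau_i\le0$.

This earns at least $g_i(\sigma)\ge0$ at every leaf. A path with no answer in $\{i,i+1\}$ keeps its probability, and each path fails this condition for at most $2K$ values of $i$. By (4),
$$n\epsilon_1\ge n\left(\tfrac12-\epsilon_0\right)-K,$$
which is the first bound.

*Second deviation.* If $\tau_i>0$, replace $a$ by $i$ with probability $2/n$. If $\tau_i\le0$ and $a=i$, replace it by $i+1$ with probability $1-1/n$.

Action $i$ now has probability at least $2/n$ when $\tau_i>0$, and at most $1/n$ otherwise. The payoff at every leaf is therefore at least $\frac1n\sum_m\tau_i^+\ge g_i(\sigma)/n$.

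If a path has $K_i$ answers equal to $i$, the ratio (3) is at least
$$(1-2/n)^K\,n^{-K_i}\ge n^{-2K/n-K_i}.$$
Here we used $1-t\ge4^{-t}$ on $[0,\frac12]$ and $n\ge4$. On each path, $K_i\le4K/n$ for all but at most $n/4$ values of $i$. By (4),
$$n\epsilon_1\ge n^{-1-6K/n}\left(n\left(\tfrac12-\epsilon_0\right)-\tfrac n8\right).$$
Thus $\epsilon_0+\epsilon_1\ge\frac38n^{-1-6K/n}$, which is the second bound.

Finally, suppose the loss is at most $\epsilon\le1/8$. The two bounds give $16K/n\ge4$ and $6K/n\ge\log_n(n/\epsilon)-4$. Adding them proves the last claim. ∎

In this instance $V_K<\mathrm{CON}$ for every $K$, so the hypothesis of Corollary 3.5(b) cannot be dropped. By Lemma 2.4 with $\gamma=\epsilon/n$, the term $n\log(2/\gamma)$ in Theorem 3.4 is also optimal up to a factor $O(\log n)$ for $\gamma\le1/(8n)$.

## 4 Extensions

We now consider small query budgets, and then the binary-action setting on which Harris et al. focus.

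### 4.1 Small Query Budgets

**Theorem 4.1.**

*(a) If $T=1$, then $V_K\ge\frac K{K+1}\mathrm{CON}$. For every $K$, no larger constant holds for all such instances.*

*(b) For any $T$ and any integer $k\ge1$, we have $V_K\ge\frac k{k+1}\mathrm{CON}$ with $K=\lceil\log_nT\rceil+nk$.*

*Proof.* (a) Drop the type subscript. Let $x$ be the contract of Lemma 2.4 with $\epsilon=1/(K+1)$. Put $R=U(x)-U^0\ge0$ and $H=U(x^*)-U^0$, so that $H\le(K+1)R$.

Consider the main policy for $x$. Let $g_a\ge0$ be the receiver's ex ante gain from best responding to message $a$ instead of obeying it, and let $G=\sum_ag_a$. Then $R+G\le H$, so $G\le KR$. If $G=0$, no queries are needed.

Otherwise, query $K$ independent messages, choosing $a$ with probability $g_a/G$. Use the main policy if all answers are right, and reveal nothing if not. A rule fails each test with probability $d=\sum_ag_ad_a/G$. Its payoff exceeds $U^0$ by at most
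$$(1-d)^K(R+Gd)\le R\,(1-d)^K(1+Kd)\le R.$$
So obedience is optimal.

For tightness, we formalize the shopping example. The state is uniform on $W\ge2$ products. An action is a product together with a choice to buy on the platform or directly. Buying the correct product pays $1$ to the sender in the first case and $1$ to the receiver in the second. All other payoffs are zero. The two payoffs sum to at most 1 and $U^0=1/W$, so $\mathrm{CON}=1-1/W$.

In any $K$-query mechanism, let an optimal rule give the receiver $U$ and the sender $S$. Modify the rule so that on each call, with independent probability $d$, it buys the chosen product directly. By (3) and optimality,
$$U\ge(1-d)^K(U+dS)\qquad\text{for all }d\in[0,1].$$
Differentiating at $d=0$ gives $S\le KU\le K(1-S)$. Hence $V_K\le K/(K+1)$. Now let $W\to\infty$.

(b) Use Lemma 2.4 with $\epsilon=1/(k+1)$. Read a report $r$, and query each message of the main policy for $x_r$ exactly $k$ times. Use that policy if all answers are right, and reveal nothing if not.

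For the true type, define $R$ and $H$ as in (a), so that $H\le(k+1)R$. Given $r$, let $d=\max_ad_a$. She passes with probability at most $(1-d)^k$. Her outcome is then a mixture of $x_r$, with weight $1-d$, and some other outcome. Her payoff thus exceeds $U^0$ by at most $(1-d)^k(R+d(H-R))\le R$. ∎

In the shopping example $V_0=0$, and a myopic oracle cannot help because the type is known. One faithful query earns nearly $1/2$. Theorem 3.6 shows that the factor $n$ in part (b) is necessary once types are private.

### 4.2 Binary Actions

Let $\mathcal A=\{0,1\}$, $u_S=a$ and $u_R=a\cdot u(\omega,s)$.

**Proposition 4.2.** *We have $V_K=V_0$ for every $K$ in each of the following cases.*

1. *$\Omega=\{0,1\}$, the prior has full support, and $u(0,s)<0<u(1,s)$ for every $s$.*
2. *The state lies in $[0,1]$, has mean in $(0,1)$ and is independent of the type, and $u(\omega,s)=\omega-c_s$ with $c_s\in(0,1)$.*

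*Proof Sketch.* By Lemma 2.3, it suffices to reproduce any contract with a single messaging policy. This is a finite version of the equivalence of Kolotilin et al. (2017). Appendix A gives the full proof. ∎

**Example 4.3.** Let $K\ge1$. Take types $i=1,\dots,2^K$ with $\mathcal P(i)=2^i/Y$, where $Y=\sum_i2^i$. The state is binary and independent of the type, with $\Pr[\omega=1]=1/Y$. Choose $c_i$ so that type $i$ is willing to act exactly when $\sigma(m\mid1)\ge2^i\sigma(m\mid0)$.

With a myopic oracle, binary search identifies $i$ in $K$ queries. The sender then obtains at least $2^{-i}$ from type $i$, and at least $2^K/Y$ overall.

Without queries, state 1 contributes at most $1/Y$. Summing a geometric series over the types who act, message $m$ contributes at most $2\sigma(m\mid1)/Y$ in state 0. So with a faithful oracle $V_K=V_0\le3/Y$, which is smaller by a factor of at least $2^K/3$.

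## 5 Conclusions and Future Research

When the receiver knows she may be simulated, the sender learns only what she is willing to report, but he can hold her to a plan of action. The resulting value is that of an optimal contract, and it is approached exponentially fast in the number of queries.

Several questions remain. Our bounds differ by a factor $O(\log n)$, and we have not shown that the additive term $\log_nT$ is necessary. We do not compute the optimal mechanism for a given small budget. Finally, our receiver cannot distinguish a simulation from reality at all. It would be useful to know which contracts survive when she has a weak signal of the difference.

## References

- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi and N. Gatti (2024). Online Bayesian persuasion without a clue. arXiv:2411.06141.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.
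- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.
- A. Bonami (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20.
- A. Celli, S. Coniglio and N. Gatti (2020). Private Bayesian persuasion with sequential games. *AAAI*.
- E. O. Chen, A. Ghersengorin and S. Petersen (2024). Imperfect recall and AI delegation. Global Priorities Institute Working Paper 30-2024.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Y. Guo and E. Shmaya (2019). The interval structure of optimal disclosure. *Econometrica* 87.
- K. Harris, N. Immorlica, B. Lucier and A. Slivkins (2023). Algorithmic persuasion through simulation. arXiv:2311.18138.
- E. Kamenica and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.
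- A. Kolotilin, T. Mylovanov, A. Zapechelnyuk and M. Li (2017). Persuasion of a privately informed receiver. *Econometrica* 85.
- V. Kovařík, C. Oesterheld and V. Conitzer (2023). Game theory with simulation of other players. *IJCAI*.
- V. Kovařík, N. Sauerberg, L. Hammond and V. Conitzer (2024). Game theory with simulation in the presence of unpredictable randomisation. arXiv:2410.14311.
- V. Kovařík, E. O. Chen, S. Petersen, A. Ghersengorin and V. Conitzer (2025). AI testing should account for sophisticated strategic behaviour. arXiv:2508.14927.
- C. Li and T. Lin (2026). Learning to design information. arXiv:2611.05701.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- M. Piccione and A. Rubinstein (1997). On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20.
- H. Xu (2020). On the tractability of public persuasion with no externalities. *SODA*.

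## A Technical Appendix

For distributions $P_0,P_1$ on a finite set, let $\mathcal R(P_0,P_1)$ be the set of pairs $(\mathbb E_{P_0}\phi,\mathbb E_{P_1}\phi)$ over all $[0,1]$-valued functions $\phi$. This set is convex and symmetric about $(\frac12,\frac12)$. We use Blackwell's (1953) theorem for dichotomies: if $\mathcal R(Q_0,Q_1)\subseteq\mathcal R(P_0,P_1)$, then a single stochastic map sends $P_0$ to $Q_0$ and $P_1$ to $Q_1$.

*Proof of Proposition 4.2.* In case 1, let $P_0$ and $P_1$ be the point masses on the two states. In case 2, let them be the state prior reweighted by $1-\omega$ and by $\omega$, respectively. Associate with an outcome $x$ the point
$$(p_0,p_1)=\big(\mathbb E_{P_0}x(1\mid\omega),\ \mathbb E_{P_1}x(1\mid\omega)\big).$$
In both cases $S_s(x)$ is a linear function of this point, and $U_s(x)=\beta_sp_1-\alpha_sp_0$ with $\alpha_s,\beta_s>0$. For case 2, this follows from $\omega-c=(1-c)\omega-c(1-\omega)$.

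Take an optimal contract, and let $p^s$ be the point of $x_s$. Participation gives
$$\beta_sp_1^s-\alpha_sp_0^s\ge\max\{0,\beta_s-\alpha_s\},$$
so $p^s$ lies on or above the diagonal.

Let $C$ be the convex hull of $(0,0)$, $(1,1)$, the points $p^s$ and their reflections $(1,1)-p^s$. Then $C\subseteq\mathcal R(P_0,P_1)$. The reflections lie on or below the diagonal, where type $s$ earns at most $\max\{0,\beta_s-\alpha_s\}$. Together with the contract constraints, this shows that $p^s$ maximizes her payoff over $C$.

The edges of the upper boundary of $C$, traversed from $(0,0)$ to $(1,1)$, are nonnegative vectors $(Q_0(j),Q_1(j))$ that sum to $(1,1)$. They define distributions $Q_0$ and $Q_1$. A centrally symmetric polygon is the Minkowski sum of these edges, so $\mathcal R(Q_0,Q_1)=C$.

Blackwell's theorem now gives a messaging policy under which the receiver can attain exactly the points of $C$. Every type $s$ has an optimal response attaining $p^s$. Thus $V_0\ge\mathrm{CON}$, and Lemma 2.3 completes the proof. ∎
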